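\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator*{\argmin}{argmin}

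\begin{document}

\title{\sffamily Optimal variance reduction for stochastic proximal point algorithms without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much variance reduction can speed up stochastic proximal point algorithms on nonsmooth problems. Consider an average of $n$ functions that are $\rho$-weakly convex and differ from their mean by $G$-Lipschitz functions, with initial gap $\Delta$. We prove that the number of proximal steps needed to find an $\eps$-stationary point of the Moreau envelope is
\[
\Theta\Big(\frac{\rho\Delta}{\eps^2}\,\min\Big\{\frac{G^2}{\eps^2},\frac{\sqrt n\,G}{\eps}\Big\}\Big),
\]
with absolute constants. The lower bound holds for all randomized algorithms. The upper bound is attained by a damped and restarted Point-SAGA, which also works with prox-linear models. In particular, for large $n$ no algorithm improves on the $\eps^{-4}$ rate of the plain stochastic proximal point algorithm, even with exact minibatch proximal steps. We then identify the regularity that removes this barrier. If the sampled subgradients are $\nu$-H\"older in mean square, the optimal $n$-independent complexity is $\eps^{-\max\{3,4-2\nu\}}$, up to a squared logarithm at $\nu=1/2$. The exponent $1/2$, which nonsmooth losses can have when the data have a density, is thus enough for the full gain known in the smooth case.
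\end{abstract}

\section{Introduction}
This paper concerns the finite-sum problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\;\; F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\HH$ is a separable real Hilbert space and each $f_i$ is weakly convex, but not necessarily differentiable or convex. This class contains convex losses, smooth nonconvex losses, and compositions of Lipschitz convex functions with smooth maps. Following \cite{DD}, we call a point $\eps$-stationary if the Moreau envelope of $F$ has gradient of norm at most $\eps$ there.

\paragraph{Stochastic proximal point algorithm.}
The stochastic proximal point algorithm (SPPA) applies the proximity operator of one random summand per iteration. Model-based methods use a convex model of that summand instead \cite{DR,AD,DD}. Davis and Drusvyatskiy \cite{DD} proved that these methods find an $\eps$-stationary point in $O(\eps^{-4})$ iterations. This rate is optimal for stochastic gradients of bounded variance \cite{ACD}, and Li and Pan \cite{LP} showed that on nonsmooth problems it is optimal even for exact subgradients. Neither lower bound covers proximal steps, which are strictly more powerful: for $n=1$ the proximal point algorithm needs only $O(\eps^{-2})$ of them.

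\paragraph{Variance reduction methods.}
If the summands have Lipschitz gradients, variance reduction lowers the complexity to $O(\min\{\eps^{-3},n+\sqrt n\,\eps^{-2}\})$ \cite{spider}. It therefore improves the exponent however large $n$ is. For nonsmooth \emph{convex} sums, Woodworth and Srebro \cite{WS} determined the complexity with proximal access up to a logarithm. For averages of convex functions composed with smooth maps, Drusvyatskiy and Paquette \cite{DP} obtained $\widetilde O(n\eps^{-2}+\sqrt n\,\eps^{-3})$ by smoothing. We know of no matching lower bound for \eqref{prob}. Related recent work treats finite-sum minimax problems \cite{Wu,Peng}.

\paragraph{Variance-reduced stochastic proximal point algorithms.}
Traor\'e, Apidopoulos, Salzo and Villa \cite{TASV} gave a unified analysis of proximal versions of SVRG and SAGA for smooth convex sums; see also \cite{Defazio,MSU,KJ,RSD}. They asked whether the improvement over SPPA extends to nonsmooth summands and to the model-based framework. We answer this question in the weakly convex setting of that framework.

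\paragraph{Contributions.}
\begin{itemize}
\item We prove a lower bound for every randomized algorithm that uses values, subgradients and exact proximal steps of the summands (Theorem~\ref{thm:lower}). It is of order $\sqrt n\,\eps^{-3}$ for $n\lesssim\eps^{-2}$ and of order $\eps^{-4}$ otherwise. So the $n$-independent gain of the smooth theory has no nonsmooth counterpart. The $\eps^{-4}$ barrier persists with minibatch proximal steps.
\item We match this bound up to an absolute constant, for all $n$, with one model-based algorithm (Theorem~\ref{thm:upper}). Compared with \cite{DP}, it needs no composite structure and no smoothing, and it loses no logarithm.
\item If the sampled subgradients are $\nu$-H\"older in mean square, we show that the optimal $n$-independent exponent is $\max\{3,4-2\nu\}$ (Theorem~\ref{thm:holder}). The smooth exponent $3$ is reached exactly at $\nu=1/2$.
\end{itemize}

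\paragraph{Organization.}
Section~\ref{sec:algo} introduces the algorithm, the assumptions and the oracle. Section~\ref{sec:main} contains the matching bounds. Section~\ref{sec:holder} treats mean-square H\"older subgradients. The technical results, including the construction of the hard sums, are proved in Appendix~\ref{app}.

\section{Algorithm and assumptions}\label{sec:algo}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\prox_{\alpha f}(x)=\argmin_y f(y)+\norm{y-x}^2/(2\alpha)$. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\norm{\cdot}^2$ is convex. Its subgradients at $x$ are the vectors $v$ with $f(y)\ge f(x)+\ip{v,y-x}-\frac\rho2\norm{y-x}^2$ for all $y$. If $f$ is also proper and lower semicontinuous (lsc), then $\prox_{\alpha f}$ is single-valued for $\alpha<1/\rho$. We set
\[
\hF(x)=\min_y F(y)+\rho\norm{y-x}^2,\qquad \hat x=\prox_{F/(2\rho)}(x).
\]
The Moreau envelope $\hF$ is differentiable, $\inf F\le\hF\le F$, and (see \cite{DD})
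\begin{equation}\label{eq:moreau}
\nabla\hF(x)=2\rho(x-\hat x)\in\partial F(\hat x).
\end{equation}
A random point $x$ is \emph{$\eps$-stationary} if $\EE\norm{\nabla\hF(x)}\le\eps$.

\subsection{Algorithm}
The algorithm uses a convex model $f_i^u$ of $f_i$ around a point $u$. The basic choice is the \emph{exact model}
\begin{equation}\label{eq:exact}
f_i^u=f_i+\tfrac\rho2\norm{\cdot-u}^2 .
\end{equation}
A proximal step of size $\alpha$ on this model is a proximal step on $f_i$ of size $\alpha/(1+\alpha\rho)<1/\rho$.

\begin{algorithm}\label{alg:main}
Let $\alpha>0$, $m\ge1$ and $\tx^0\in\HH$. All indices are drawn independently and uniformly from $[n]$.
\[
\begin{array}{l}
\text{for } s=0,1,\dots\\
\left\lfloor\begin{array}{l}
z^0=\tx^s,\qquad g_1^0=\dots=g_n^0=0\\
\text{for } k=0,\dots,m-1\\
\left\lfloor\begin{array}{l}
x^k=z^k-\frac{\alpha}{2n}\sum_{i=1}^n g_i^k\\[0.6ex]
y^k=\prox_{\alpha f_{i_k}^{\tx^s}}\big(x^k+\alpha g_{i_k}^k\big)\\[0.6ex]
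g_{i_k}^{k+1}=g_{i_k}^k+(x^k-y^k)/\alpha,\qquad g_i^{k+1}=g_i^k\ \text{ for } i\ne i_k\\[0.6ex]
z^{k+1}=(x^k+y^k)/2
\end{array}\right.\\
\tx^{s+1}=\frac1m\sum_{k=0}^{m-1}x^k .
\end{array}\right.
\end{array}
\]
\end{algorithm}

\begin{remark}
The inner loop is Point-SAGA \cite{Defazio} with the primal displacement halved. It is an instance of the stochastic primal-dual hybrid gradient method \cite{CERS}. The halving produces the dissipation term that takes the place of smoothness in our analysis.
\end{remark}

\subsection{Assumptions}
\begin{assumptions}\label{ass:main}
There are $\rho,G,\Delta>0$ such that the following hold for all $i\in[n]$ and $u\in\HH$.
\begin{enumerate}[label=\rm(A.\roman*),leftmargin=*]
\item\label{a1} $f_i\colon\HH\to\R\cup\{+\infty\}$ is proper, lsc and $\rho$-weakly convex, and $F(\tx^0)-\inf F\le\Delta$.
\item\label{a2} $f_i^u$ is convex and lsc, and $f_i\le f_i^u\le f_i+\frac\rho2\norm{\cdot-u}^2$.
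\item\label{a3} With $F^u=\frac1n\sum_i f_i^u$, we have $f_i^u=F^u+h_i^u$, where the functions $h_i^u\colon\HH\to\R$ are $G$-Lipschitz and sum to zero.
\end{enumerate}
\end{assumptions}

For the exact model, \ref{a2} is automatic and \ref{a3} says that $f_i$ differs from $F$ by a $G$-Lipschitz function. This holds if each $f_i$ is $G/2$-Lipschitz, and it is unaffected by adding a common convex regularizer or constraint.

The prox-linear model is also covered. Let $f_i=\ell_i\circ c_i$, where $\ell_i$ is convex and $L_0$-Lipschitz, and $c_i$ is $L_1$-Lipschitz with $L_2$-Lipschitz derivative. Then
\[
f_i^u(y)=\ell_i\big(c_i(u)+c_i'(u)(y-u)\big)+\tfrac{L_0L_2}2\norm{y-u}^2
\]
satisfies \ref{a2} and \ref{a3} with $\rho=2L_0L_2$ and $G=2L_0L_1$.

We now specify the algorithms to which the lower bounds apply. A \emph{call} consists of an index $i$, a point $x$ and a step size $\alpha\in\left]0,1/\rho\right[$. It returns $f_i(x)$, a subgradient of $f_i$ at $x$ if there is one, and $\prox_{\alpha f_i}(x)$. A \emph{batch call} has a finite family $I$ of indices in place of $i$, and counts as $|I|$ calls. It returns the values and subgradients for all $i\in I$, and the proximal point of the average $|I|^{-1}\sum_{i\in I}f_i$.

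A \emph{randomized algorithm} chooses its calls and its output as arbitrary measurable functions of a random seed and of the previous answers. It may choose indices adaptively and revisit them, and its memory is unlimited. In the lower bounds the starting point is $\tx^0=0$.

\section{Main results}\label{sec:main}

The upper and the lower bound each rest on one proposition. Both propositions are proved in Appendix~\ref{app:3}. The first describes one epoch of Algorithm~\ref{alg:main}, for an arbitrary step size.

\begin{proposition}\label{prop:epoch}
Consider an epoch of Algorithm~\ref{alg:main} that starts at a fixed point $u$ and returns $u^+$, and suppose that the models $f_i^u$ are proper, lsc and convex. There are random points $\bar y_1,\dots,\bar y_n$ such that, with $e=(\frac1n\sum_i\norm{\bar y_i-u^+}^2)^{1/2}$, for every $w\in\dom F^u$,
\[
\EE\Big[\frac1n\sum_{i=1}^nf_i^u(\bar y_i)+\frac{m\,e^2}{6\alpha\min\{n,m\}}\Big]\le F^u(w)+\frac{\norm{u-w}^2}{\alpha m}.
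\]
\end{proposition}

The second provides the hard sums, in normalized units. They consist of $J$ orthogonal copies of a nonconvex chain with $T$ links. The nonconvex part is common to all summands, so it adds nothing to their differences. Consecutive links communicate only through a path of $K$ convex constraints. Each summand enforces half of the constraints of one copy. These are combined in one Euclidean penalty, whose Lipschitz constant does not grow with $T$.

\begin{proposition}\label{prop:hard}
Let $J,K,T\ge1$ and $n\ge2J$ be integers, and let
\[
\rho\ge100,\qquad L=11\sqrt{JT}+23JK,\qquad R\ge9000\,LT .
\]
There is a family of sums \eqref{prob} of $C^1$ functions on $\R^d$, with $d$ polynomial in $J,K,T,R$, that has the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item\label{h1} Each $f_i$ is $45$-weakly convex and $9L$-Lipschitz, $f_i-F$ is $184JK$-Lipschitz, and $F(0)-\inf F\le7JT$.
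\item\label{h2} If $K=1$, then for all $x,y$, with $t=\norm{x-y}$,
\[
\Big(\frac1n\sum_{i}\norm{\nabla f_i(x)-\nabla f_i(y)}^2\Big)^{1/2}\le44\min\{\sqrt{JT},t\}+46\min\{J,\sqrt J\,t\}+20L\min\{1,t/R\}.
\]
\item\label{h3} For every randomized algorithm that makes at most $JKT/4$ calls, there is a sum in the family on which its output $x$ satisfies $\norm{\nabla\hF(x)}>\sqrt J/12$ with probability at least $3/4$. If $K=1$, this also holds when batch calls are allowed.
\end{enumerate}
\end{proposition}

We state the two main theorems in terms of
\[
\mathcal Q=\frac{\rho\Delta}{\eps^2}\,\min\Big\{\frac{G^2}{\eps^2},\frac{\sqrt n\,G}{\eps}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:main} hold, and run Algorithm~\ref{alg:main} with $m\ge48$ and $\alpha=4/(\rho m)$. Then, for all $S\ge1$,
\begin{equation}\label{eq:upper}
\frac1S\sum_{s=0}^{S-1}\EE\norm{\nabla\hF(\tx^s)}^2\le\frac{16\rho\Delta}{S}+\frac{192\,G^2\min\{n,m\}}{m^2}.
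\end{equation}
Hence, for $0<\eps\le\min\{G,\sqrt{\rho\Delta}\}$, an $\eps$-stationary point is found with $O(\mathcal Q)$ proximal steps.
\end{theorem}

\begin{proof}
Condition on $u=\tx^s$ and put $a=\rho m^2/(48\min\{n,m\})$. Then $a\ge\rho$, and the coefficient of $e^2$ in Proposition~\ref{prop:epoch} is $2a$. For each $i$, \ref{a2} and \ref{a3} give
\[
\hF(u^+)\le F^u(\bar y_i)+\rho\norm{\bar y_i-u^+}^2\le f_i^u(\bar y_i)-h_i^u(u^+)+G\norm{\bar y_i-u^+}+\rho\norm{\bar y_i-u^+}^2 .
\]
When we average over $i$, the terms $h_i^u(u^+)$ cancel. Since $Ge+\rho e^2\le2ae^2+G^2/(4a)$, Proposition~\ref{prop:epoch} with $w=\hat u$ and \ref{a2} yield
\[
\EE\hF(u^+)\le F(\hat u)+\frac{3\rho}4\norm{u-\hat u}^2+\frac{G^2}{4a}
=\hF(u)-\frac{\norm{\nabla\hF(u)}^2}{16\rho}+\frac{12G^2\min\{n,m\}}{\rho m^2}.
\]
Summing over $s$ proves \eqref{eq:upper}. Now take $S=\lceil32\rho\Delta/\eps^2\rceil$ and
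\[
m=\max\big\{48,\big\lceil\min\{384\,G^2/\eps^2,\sqrt{384\,n}\,G/\eps\}\big\rceil\big\}.
\]
The right-hand side of \eqref{eq:upper} is then at most $\eps^2$, and $Sm=O(\mathcal Q)$. We output $\tx^s$ with $s$ uniform in $\{0,\dots,S-1\}$.
\end{proof}

The next theorem shows that no algorithm does better.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $n\ge2$ and $0<\eps\le10^{-4}\min\{G,\sqrt{\rho\Delta}\}$, in a dimension polynomial in $G/\eps$ and $\rho\Delta/\eps^2$. Suppose that a randomized algorithm makes at most $N$ calls and returns an $\eps$-stationary point of every sum that satisfies Assumptions~\ref{ass:main} with the exact model.
\begin{enumerate}[label=\rm(\roman*)]
\item Without batch calls, $N\ge c\,\mathcal Q$.
\item With batch calls, $N\ge c\,\rho\Delta\eps^{-2}\min\{G^2/\eps^2,n\}$.
\end{enumerate}
If $\rho\Delta\le G^2$, both bounds hold already for sums whose summands are also $G$-Lipschitz.
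\end{theorem}

\begin{proof}
We rescale the sums of Proposition~\ref{prop:hard} by
\begin{equation}\label{eq:scale}
f_i\ \longmapsto\ \gamma\ell\,f_i(\cdot/\ell),\qquad\text{where } \gamma=24\eps/\sqrt J \text{ and } \ell\ge100\gamma/\rho .
\end{equation}
This multiplies values by $\gamma\ell$, gradients by $\gamma$, and weak convexity constants by $\gamma/\ell$. Calls and envelopes with parameter $\rho$ for the rescaled sum correspond to those with parameter $\rho\ell/\gamma\ge100$ for the original one. So the rescaled summands are $\rho$-weakly convex. By \ref{h3}, an algorithm with at most $JKT/4$ calls has $\norm{\nabla\hF(x)}>2\eps$ with probability at least $3/4$ on one of these sums. Its output is then not $\eps$-stationary.

For (i), let $c_0=10^{-4}$ and $q=c_0G/\eps\ge1$, and choose
\[
\ell=\frac{100\gamma}{\rho},\qquad T=\Big\lfloor\frac{c_0^2\rho\Delta}{\eps^2}\Big\rfloor,\qquad J=\min\{\lfloor n/2\rfloor,\lfloor q^2\rfloor\},\qquad K=\lfloor q/\sqrt J\rfloor .
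\]
The three integers are positive. By \ref{h1}, the initial gap is at most $7JT\gamma\ell=403200\,T\eps^2/\rho\le\Delta$. The Lipschitz constant of $f_i-F$ is at most $184JK\gamma\le4416\,\eps q\le G$. Thus Assumptions~\ref{ass:main} hold, and $N>JKT/4$. Since $JK\ge\sqrt J\,q/2\ge\frac14\min\{\sqrt n\,q,q^2\}$, this proves (i).

For (ii), keep $\ell,T,J$, take $K=1$, and use $J\ge\frac13\min\{n,q^2\}$.

Finally, if $\rho\Delta\le G^2$ then $\sqrt T\le q$. The Lipschitz constant of $f_i$ is then at most $9L\gamma=216\,\eps(11\sqrt T+23\sqrt JK)\le7344\,\eps q\le G$.
\end{proof}

\begin{remark}\
\begin{enumerate}[label=\rm(\roman*)]
\item For $G$-Lipschitz summands, SPPA needs $O(\rho\Delta G^2\eps^{-4})$ steps \cite{DD}. When $\rho\Delta\le G^2$, the largest possible gain over this bound is therefore of order $\max\{1,G/(\eps\sqrt n)\}$. There is no gain once $n\ge G^2/\eps^2$.
\item The bound for batch calls is also tight. The term $G^2/\eps^2$ is attained by Theorem~\ref{thm:upper}. The term $n$ is attained by iterating $x\mapsto\hat x$, since $\hF(\hat x)\le\hF(x)-\norm{\nabla\hF(x)}^2/(4\rho)$. Batch calls are used in \cite{MSU} and in \cite{tilted}, where it is noted that the lower bound of \cite{ACD} does not formally apply to them.
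\item If the $f_i$ are convex and $G$-Lipschitz, we may take $f_i^u=f_i$. Proposition~\ref{prop:epoch} then gives, for \emph{every} $\alpha>0$ and every $w$,
\[
\EE F(\tx^1)-F(w)\le\frac{\norm{\tx^0-w}^2}{\alpha m}+\frac{3\alpha G^2\min\{n,m\}}{2m}.
\]
This is a nonsmooth counterpart of the $O(1/k)$ rate of \cite{TASV}, with no restriction on the step size. Related primal-dual bounds appear in \cite{AFC,SWD}.
\end{enumerate}
\end{remark}

\section{Variance reduction under mean-square H\"older continuity}\label{sec:holder}

The best $n$-independent exponent is $4$ without smoothness and $3$ with Lipschitz gradients. In this section we determine what happens in between. The index $i$ may now follow any probability distribution that the algorithm can sample, and $F=\EE f_i$. We denote by $f_i'(x)$ the subgradient returned by a call, and take $f_i(x)$ and $f_i'(x)$ to be jointly measurable.

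\begin{assumptions}\label{ass:holder}
There are $\rho,G,H,\Delta>0$ and $\nu\in\left]0,1\right]$ such that:
\begin{enumerate}[label=\rm(B.\roman*),leftmargin=*]
\item\label{b1} each $f_i\colon\HH\to\R$ is $\rho$-weakly convex and $G$-Lipschitz, and $F(\tx^0)-\inf F\le\Delta$;
\item\label{b2} $\EE\norm{f_i'(x)-f_i'(y)}^2\le H^2\norm{x-y}^{2\nu}$ for all $x,y\in\HH$.
\end{enumerate}
\end{assumptions}

Under \ref{b2}, $\EE f_i'$ is a continuous selection of $\partial F$, so $F$ is differentiable and $\nabla F=\EE f_i'$. The $f_i$ themselves need not be differentiable. For example, let $f_i(x)=|c_i(x)-b_i|$, where $c_i$ is $G$-Lipschitz with $\rho$-Lipschitz gradient. Suppose that, given $c_i$, the label $b_i$ has a density bounded by $p$. The signs of $c_i(x)-b_i$ and $c_i(y)-b_i$ differ with probability at most $pG\norm{x-y}$. Hence \ref{b2} holds with $\nu=1/2$ and $H^2=4\rho G+8pG^3$.

\subsection{SVRP with a dyadic gradient estimate}
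We use the SVRP iteration of \cite{TASV} on the exact models \eqref{eq:exact}, and replace the full gradient by an estimate built along a binary tree. Nested and tree-based estimates were used for smooth problems in \cite{ZXG,Arora}. The batch sizes follow the multilevel Monte Carlo allocation \cite{Giles}. Given $\eps>0$, set $\eta=10^{-3}$ and
\begin{gather*}
A=\frac{H(\eps/\rho)^\nu}{\eps},\qquad m=\Big\lceil\frac{20(A^2+2)}\eta\Big\rceil,\qquad\alpha=\frac4{\rho m},\\
\omega_j=\min\{2G,H(2^j\eps/\rho)^\nu\},\qquad\Gamma=\sum_{j\ge0}2^{-j/2}\omega_j,\qquad n_j=\Big\lceil\frac{2^{j/2}\omega_j\Gamma}{\eta\eps^2}\Big\rceil .
\end{gather*}
The \emph{level} of an integer $s\ge1$ is the largest $j$ such that $2^j$ divides $s$.

\begin{algorithm}\label{alg:tree}
All indices are fresh independent samples. Let $v^0$ be the mean of $f_i'(\tx^0)$ over $\lceil G^2/(\eta\eps^2)\rceil$ indices.
\[
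\begin{array}{l}
\text{for } s=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{if $s\ge1$ has level $j$, draw a family $I$ of $n_j$ indices and set}\\[0.4ex]
\qquad v^s=v^{s-2^j}+\frac1{n_j}\sum_{i\in I}\big(f_i'(\tx^s)-f_i'(\tx^{s-2^j})\big)\\[0.6ex]
x^0=\tx^s\\
\text{for } k=0,\dots,m-1\\
\left\lfloor\begin{array}{l}
x^{k+1}=\prox_{\alpha f_{i_k}^{\tx^s}}\big(x^k+\alpha f_{i_k}'(\tx^s)-\alpha v^s\big)
\end{array}\right.\\[0.8ex]
\text{choose $\tx^{s+1}$ uniformly among $x^0,\dots,x^{m-1}$.}
\end{array}\right.
\end{array}
\]
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:4}.

\begin{lemma}\label{lem:tree}
Suppose that Assumptions~\ref{ass:holder} hold. Let $\xi^s=v^s-\nabla F(\tx^s)$ and $u_s=\norm{\tx^{s+1}-\tx^s}$. Then, for all $s\ge0$ and $S\ge1$,
\begin{gather}
\EE\hF(\tx^{s+1})\le\EE\Big[\hF(\tx^s)-\frac{\norm{\nabla\hF(\tx^s)}^2}{16\rho}-\frac{3\rho}8u_s^2+\frac{9\norm{\xi^s}^2+\eta\eps^2}\rho\Big],\label{eq:descent}\\
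\sum_{s=0}^{S-1}\EE\norm{\xi^s}^2\le2\eta\eps^2S+\eta\rho^2\sum_{s=0}^{S-1}\EE u_s^2 .\label{eq:variance}
\end{gather}
\end{lemma}

\subsection{The threshold at one half}
\begin{theorem}\label{thm:holder}
Fix $\rho,G,H,\Delta$ and $\nu$, and let $\eps\to0$. Under Assumptions~\ref{ass:holder}, Algorithm~\ref{alg:tree} finds an $\eps$-stationary point with a number of calls that is
\[
O(\eps^{-4+2\nu})\ \text{ if }\nu<\tfrac12,\qquad O\big(\eps^{-3}\log^2(1/\eps)\big)\ \text{ if }\nu=\tfrac12,\qquad O(\eps^{-3})\ \text{ if }\nu>\tfrac12 .
\]
Conversely, every randomized algorithm that does so on all such problems needs $\Omega(\eps^{-\max\{3,4-2\nu\}})$ calls. This holds even with batch calls, and already for finite sums with any given $n\ge\eps^{-2}$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:descent} over $s<S$ and insert \eqref{eq:variance}. Since $9\eta\le3/8$, the terms in $u_s^2$ can be dropped, and
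\[
\frac1S\sum_{s=0}^{S-1}\EE\norm{\nabla\hF(\tx^s)}^2\le\frac{16\rho\Delta}S+304\,\eta\eps^2 .
\]
For $S=\lceil32\rho\Delta/\eps^2\rceil$ this is at most $\eps^2$, so a uniformly chosen $\tx^s$ is $\eps$-stationary. At most $2^{-j}S$ epochs have level $j$. The number of calls is therefore at most
\[
\Big\lceil\frac{G^2}{\eta\eps^2}\Big\rceil+2Sm+2S\sum_{j\ge0}2^{-j}n_j=O\big(\eps^{-2}+\eps^{-4+2\nu}+\eps^{-4}\Gamma^2\big).
\]
Split the series for $\Gamma$ at $2^j=\rho/\eps$. The tail is $O(\sqrt\eps)$, and the head is at most $H(\eps/\rho)^\nu\sum_{2^j\le\rho/\eps}2^{j(\nu-1/2)}$. So in the three cases $\Gamma$ is $O(\eps^\nu)$, $O(\sqrt\eps\log(1/\eps))$ and $O(\sqrt\eps)$. This proves the upper bounds.

For the lower bound, let $c\in\left]0,1/2\right]$ be a small constant depending on $\rho,G,H,\Delta$. Let $r=\eps/c$ if $\nu\le1/2$, and $r=1$ otherwise. Apply Proposition~\ref{prop:hard} and the rescaling \eqref{eq:scale} with
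\[
K=1,\qquad T=\lfloor c/(\eps r)\rfloor,\qquad J=\lfloor c\,r^{2\nu}/\eps^2\rfloor,\qquad\ell=r/\sqrt J .
\]
For small $\eps$ we have $J,T\ge1$, $r\le1$, $n\ge2J$, and
\begin{equation}\label{eq:small}
\eps/r\le c,\qquad\eps\sqrt T\le c,\qquad\eps\sqrt J\le\sqrt c\,r^\nu .
\end{equation}
If $c$ is small enough, then $\gamma/\ell=24\eps/r\le\rho/100$, as \eqref{eq:scale} requires. The initial gap is at most $168\,\eps rT\le168c$, and the Lipschitz constant is at most $216\,\eps(11\sqrt T+23\sqrt J)$. So \ref{b1} holds for small $c$.

By Proposition~\ref{prop:hard}\ref{h2} and the inequality $\min\{a,b\}\le a^{1-\nu}b^\nu$, condition \ref{b2} holds with the constant
\[
C\big[(\eps\sqrt T)^{1-\nu}(\eps/r)^\nu+\eps\sqrt J\,r^{-\nu}\big]+20L\gamma\,(R\ell)^{-\nu},
\]
where $C$ is absolute. By \eqref{eq:small}, this is at most $H$ if $c$ is small and $R$ is then taken large. As in the proof of Theorem~\ref{thm:lower}, the number of calls must exceed $JT/4\ge c^2r^{2\nu-1}/(16\eps^3)$. With our choice of $r$ this is the claimed bound.
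\end{proof}

\section{Conclusion and future work}
For nonsmooth weakly convex sums, variance reduction improves on SPPA exactly when $n$ is small compared with $G^2/\eps^2$, and Algorithm~\ref{alg:main} realizes the whole improvement. A gain that does not depend on $n$ requires more regularity. On the mean-square H\"older scale, the exponent $1/2$ is necessary and sufficient for the smooth exponent $3$.

Several questions remain. At $\nu=1/2$ our bounds differ by a factor $\log^2(1/\eps)$. For summands that are themselves $G$-Lipschitz, we proved the lower bound only when $\rho\Delta\le G^2$. Finally, the lower bounds use high dimension, and they do not cover proximal steps with $\alpha\ge1/\rho$, whose subproblems need not be strongly convex.

\appendix
\section{Additional proofs}\label{app}

\subsection{Proofs of Section 3}\label{app:3}

\noindent\textbf{Proof of Proposition~\ref{prop:epoch}.}
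Let $\EE_k$ denote expectation given $i_0,\dots,i_{k-1}$. For every $i$, consider the step that would be taken if $i$ were drawn at time $k$:
\[
y_i^k=\prox_{\alpha f_i^u}(x^k+\alpha g_i^k),\qquad d_i^k=\frac{x^k-y_i^k}\alpha,\qquad\bar y_i=\frac1m\sum_{k=0}^{m-1}y_i^k .
\]
The vectors $y_i^k$ and $d_i^k$ do not depend on $i_k$. Write $d^k=d_{i_k}^k$ and $\bar g^k=\frac1n\sum_ig_i^k$. Since $z^k=x^k+\frac\alpha2\bar g^k$ and $z^{k+1}=x^k-\frac\alpha2d^k$,
\[
\norm{z^{k+1}-w}^2\le\norm{z^k-w}^2-\alpha\ip{d^k+\bar g^k,x^k-w}+\tfrac{\alpha^2}4\norm{d^k}^2 .
\]
The vector $g^+=g_{i_k}^{k+1}=g_{i_k}^k+d^k$ belongs to $\partial f_{i_k}^u(y^k)$, and $\EE_k[d^k+\bar g^k]=\EE_kg^+$. Since $x^k=y^k+\alpha d^k$,
\[
\ip{g^+,x^k-w}\ge f_{i_k}^u(y^k)-f_{i_k}^u(w)+\tfrac\alpha2\big(\norm{g^+}^2-\norm{g_{i_k}^k}^2+\norm{d^k}^2\big).
\]
With $V_k=\norm{z^k-w}^2+\frac{\alpha^2}2\sum_i\norm{g_i^k}^2$, these inequalities give
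\[
\EE_kV_{k+1}+\alpha\Big(\frac1n\sum_if_i^u(y_i^k)-F^u(w)\Big)+\frac{\alpha^2}4\EE_k\norm{d^k}^2\le V_k .
\]
Put $W=2\sum_i\EE\norm{g_i^m}^2+\sum_{k<m}\EE\norm{d^k}^2$. We sum over $k$, divide by $\alpha m$, and use the convexity of $f_i^u$ to obtain
\begin{equation}\label{eq:W}
\EE\,\frac1n\sum_if_i^u(\bar y_i)+\frac{\alpha W}{4m}\le F^u(w)+\frac{\norm{u-w}^2}{\alpha m}.
\end{equation}

It remains to compare $W$ with $\EE e^2$. We have $u^+-\bar y_i=\frac\alpha m\sum_kd_i^k$ and $\frac1n\sum_i\norm{d_i^k}^2=\EE_k\norm{d^k}^2$. The Cauchy--Schwarz inequality gives $\frac1n\sum_i\EE\norm{\sum_kd_i^k}^2\le mW$. Moreover, since the table starts at zero,
\[
\sum_kd_i^k=n\,g_i^m-\sum_k\big(n\mathbf 1_{\{i_k=i\}}-1\big)d_i^k .
\]
The last sum is a sum of martingale differences, with second moment $(n-1)\sum_k\EE\norm{d_i^k}^2$. From $\norm{a+b}^2\le3\norm a^2+\frac32\norm b^2$ we get $\frac1n\sum_i\EE\norm{\sum_kd_i^k}^2\le\frac32nW$. Therefore
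\[
\EE e^2\le\frac{3\alpha^2\min\{n,m\}}{2m^2}\,W ,
\]
and the statement follows from \eqref{eq:W}.\hfill\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:hard}.}
The gated chain below is a variant of that of \cite{CDHS}. Stretching such a chain by consensus constraints is an idea from decentralized optimization \cite{SH,LDS}. The orthogonal copies, the even--odd splitting and the dead zones come from \cite{WS}.

\medskip\noindent\emph{Step 1: one chain.}
Let $\theta(s)$ equal $0$ for $s\le1$, $3(s-1)^2-2(s-1)^3$ on $[1,2]$, and $1$ for $s\ge2$. Then $0\le\theta'\le3/2$, and $|\theta''|\le6$ almost everywhere. Define
\[
\beta(a)=\int_0^{-a}\theta(s)\,ds,\qquad\Phi(a)=\int_{-\infty}^a\big(1-\theta(|s|-2)\big)\,ds .
\]
The function $\beta$ is nonnegative and vanishes on $[-1,\infty[$. Also $0\le\Phi\le7$, $\Phi'=1$ on $[-3,3]$, and $\Phi'=0$ outside $[-4,4]$.

A chain has coordinates $z=(z_{t,l})$ with $t\in[T]$ and $0\le l\le K$. Write $a_t=z_{t,0}$ and $b_t=z_{t,K}$, set $b_0=2$, and let
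\[
\psi(z)=\sum_{t=1}^T\big[\beta(a_t)-\theta(b_{t-1})\Phi(a_t)\big].
\]
All partial derivatives of $\psi$ have the same sign:
\begin{equation}\label{eq:signs}
A_t:=-\frac{\partial\psi}{\partial a_t}=\theta(-a_t)+\theta(b_{t-1})\Phi'(a_t)\in[0,2],\qquad B_t:=-\frac{\partial\psi}{\partial b_t}\in[0,\tfrac{21}2].
\end{equation}
The summands of $\psi$ involve disjoint pairs of coordinates. Their second derivatives in $aa$, $ab$ and $bb$ are bounded in absolute value by $3$, $3/2$ and $42$. In addition, $a\beta'(a)\ge0$, $a\Phi'(a)\le4$ and $b\theta'(b)\le3$. Hence
\begin{equation}\label{eq:psi}
\nabla\psi\text{ is $44$-Lipschitz},\quad\norm{\nabla\psi}\le11\sqrt T,\quad\psi-\psi(0)\ge-7T,\quad\ip{\nabla\psi(z),z}\ge-25T .
\end{equation}

Next we tie $a_t$ to $b_t$. Let $\bar z_{t,l}=z_{t,l}/\sqrt K$ for $l\in\{0,K\}$, and $\bar z_{t,l}=z_{t,l}$ otherwise. Define
\[
(Dz)_{t,l}=\bar z_{t,l}-\bar z_{t,l-1},\qquad t\in[T],\ l\in[K].
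\]
We call this row of $D$ \emph{edge} number $(t-1)K+l$. Let $D_0$ and $D_1$ consist of the even and the odd edges. Edges of equal parity have disjoint supports, so $\norm{D_\sigma}\le\sqrt2$.

Let $\tau=\frac12K^{-3/2}$, and let $r_\sigma(z)$ be $D_\sigma z$ minus its projection onto the cube with sides $[-\tau,\tau]$. Write $\hub_\lambda(s)=s^2/(2\lambda)$ for $0\le s\le\lambda$, and $\hub_\lambda(s)=s-\lambda/2$ for $s\ge\lambda$. Put
\[
p_\sigma(z)=4K\hub_{1/K}\big(\norm{r_\sigma(z)}\big),\qquad\sigma\in\{0,1\}.
\]
This is $4K$ times a Moreau envelope of the distance to the cube, composed with $D_\sigma$. So $p_\sigma$ is convex, nonnegative and zero at $0$, and $\nabla p_\sigma$ is $8K^2$-Lipschitz. Moreover, $\nabla p_\sigma=D_\sigma^\top\zeta_\sigma$, where $\zeta_\sigma$ is the projection of $4K^2r_\sigma(z)$ onto the ball of radius $4K$. We claim that
\begin{equation}\label{eq:chain}
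\norm{\nabla(\psi+p_0+p_1)(z)}\le\tfrac12\quad\Longrightarrow\quad b_T\ge2 .
\end{equation}

Let $g$ be this gradient, with blocks $g_t=(g_{t,l})_l$, and assemble $\zeta_0$ and $\zeta_1$ into $\zeta=(\zeta_{t,l})$. Then
\[
g_{t,0}=-A_t-\frac{\zeta_{t,1}}{\sqrt K},\qquad g_{t,l}=\zeta_{t,l}-\zeta_{t,l+1}\quad(0<l<K),\qquad g_{t,K}=-B_t+\frac{\zeta_{t,K}}{\sqrt K}.
\]
Therefore $A_t+B_t=-g_{t,0}-g_{t,K}-K^{-1/2}\sum_{0<l<K}g_{t,l}$. By \eqref{eq:signs} and Cauchy--Schwarz, $0\le A_t\le\sqrt3\norm{g_t}<1$. Also
\[
|\zeta_{t,l}|=\Big|\sqrt K(A_t+g_{t,0})+\sum_{0<l'<l}g_{t,l'}\Big|\le(\sqrt3+\sqrt2)\sqrt K\,\norm{g_t},
\]
so $\norm\zeta\le4K\norm g\le2K$. The projections onto the ball of radius $4K$ are thus inactive, and $\norm{(r_0,r_1)}=\norm\zeta/(4K^2)\le1/(2K)$. It follows that
\[
|b_t-a_t|=\sqrt K\,\Big|\sum_l(Dz)_{t,l}\Big|\le\sqrt K\Big(K\tau+\frac{\sqrt K}{2K}\Big)=1 .
\]
If $b_{t-1}\ge2$ and $a_t\le3$, then \eqref{eq:signs} gives $A_t\ge1$, which we have excluded. So $b_{t-1}\ge2$ implies $a_t>3$ and $b_t\ge2$. Induction from $b_0=2$ proves \eqref{eq:chain}.

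\medskip\noindent\emph{Step 2: the sums, and properties \ref{h1} and \ref{h2}.}
Take $J$ chains $z=(z^1,\dots,z^J)\in\R^M$, where $M=JT(K+1)$. Assign to each pair $(j,\sigma)\in[J]\times\{0,1\}$ its own set of $n'=\lfloor n/(2J)\rfloor$ indices, and note that $n/n'\le4J$. Let $\pi_i(z)=(n/n')\,p_\sigma(z^j)$ if $i$ is assigned to $(j,\sigma)$, and $\pi_i=0$ if $i$ is unassigned. Define
\[
\varphi_i(z)=\sum_{j=1}^J\big(\psi(z^j)-\psi(0)\big)+\pi_i(z).
\]
Their average is $\bar\varphi(z)=\sum_j(\psi+p_0+p_1)(z^j)-J\psi(0)$. Each $\pi_i$ is convex and $23JK$-Lipschitz. Each $\varphi_i$ is $L$-Lipschitz and vanishes at $0$.

For a $d\times M$ matrix $U$ with orthonormal columns, put $\chi(x)=1-\theta(\norm x/R)$ and
\begin{equation}\label{eq:fi}
f_i(x)=\chi(x)\,\varphi_i(U^\top x)+5L\hub_R(\norm x).
\end{equation}
The family of the proposition is indexed by $U$. By the \emph{coordinates} of $x\in\R^d$ we mean those of $U^\top x$.

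The gradient of $\chi$ vanishes unless $R\le\norm x\le2R$. In that region $\norm{\nabla\chi}\le3/(2R)$, $\norm{\nabla^2\chi}\le6/R^2$ and $|\varphi_i|\le2RL$. Consequently
\begin{equation}\label{eq:grad}
\nabla f_i(x)=\chi(x)\,U\nabla\varphi_i(U^\top x)+\kappa_i(x)\,x,
\end{equation}
where the scalar $\kappa_i(x)$ satisfies $0\le\kappa_i(x)\norm x\le8L$, and $\kappa_i(x)\norm x\ge2L$ for $\norm x\ge R$. In particular $f_i$ is $9L$-Lipschitz.

Almost everywhere, $\nabla^2f_i$ differs from $\chi\,U\nabla^2\varphi_iU^\top$ by at most $(3+12+5)L/R\le1$ in norm. So $f_i$ is $45$-weakly convex. The function $f_i-F$ is $\chi$ times a $46JK$-Lipschitz function vanishing at $0$, so it is $184JK$-Lipschitz. Finally, $F(0)=0$ and $F\ge-7JT$. This proves \ref{h1}.

The same bounds show that, with $t=\norm{x-y}$,
\[
\norm{\nabla f_i(x)-\nabla f_i(y)}\le\norm{\nabla\varphi_i(U^\top x)-\nabla\varphi_i(U^\top y)}+20L\min\{1,t/R\}.
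\]
By \eqref{eq:psi}, the $\psi$-part of $\varphi_i$ contributes at most $44\min\{\sqrt{JT},t\}$. For $K=1$ we have $\norm{\nabla\pi_i}\le23J$ and
\[
\frac1n\sum_i\norm{\nabla\pi_i(z)-\nabla\pi_i(z')}^2\le\frac n{n'}\sum_{j,\sigma}64\norm{z^j-z'^j}^2\le512J\norm{z-z'}^2 .
\]
Minkowski's inequality gives \ref{h2}.

\medskip\noindent\emph{Step 3: stationary points.}
Let $\eps_0=\sqrt J/12$. We show that
\begin{equation}\label{eq:stat}
\norm{\nabla F(y)}\le\eps_0\quad\Longrightarrow\quad\norm y<R,\ \text{ and $y$ has $b_T\ge2$ in at least $3J/4$ chains.}
\end{equation}
If $\norm y\ge R$, then \eqref{eq:grad} gives $\norm{\nabla F(y)}\ge L>\eps_0$. So $\norm y<R$, and $\nabla F(y)=U\nabla\bar\varphi(U^\top y)+v$ with $v=5Ly/R$. Take the inner product with $v$, and use \eqref{eq:psi} and $\ip{\nabla p_\sigma(z),z}\ge0$. We get
\[
\eps_0\norm v\ge\norm v^2-125LJT/R\ge\norm v^2-2\eps_0^2 .
\]
Thus $\norm v\le2\eps_0$ and $\norm{\nabla\bar\varphi(U^\top y)}\le\sqrt J/4$. At most $J/4$ chains can have gradient norm above $1/2$, and \eqref{eq:chain} applies to the others.

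\medskip\noindent\emph{Step 4: what a call reveals.}
In each chain, place the coordinate $z_{t,l}$ in \emph{node} number $(t-1)K+l$. The nodes are $0,\dots,KT$, and $b_t$ shares its node with $a_{t+1}$. Each summand of $\psi$ involves a single node, and edge $e$ joins nodes $e-1$ and $e$.

We define a \emph{truncated oracle}. In each chain it keeps an initial segment of nodes \emph{revealed}, at first only node $0$. The other nodes, and their columns of $U$, are \emph{hidden}. On receiving a call, it first reveals nodes as follows.
\begin{itemize}
\item For a single index assigned to $(j,\sigma)$, it reveals the next node of chain $j$ if the edge leading to that node has parity $\sigma$.
\item For a batch call, with $K=1$, it reveals the next two nodes (or all that remain) of every chain to which an index of the batch is assigned.
\end{itemize}
It then answers with functions $\tilde f_i$. These are defined by \eqref{eq:fi}, after deleting from $\varphi_i$ all edges and all summands of $\psi$ that involve a hidden node. They depend only on revealed columns. They are still $45$-weakly convex and $9L$-Lipschitz, and they satisfy \eqref{eq:grad} with the truncated functions $\tilde\varphi_i$.

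Say that a query point $x$ is \emph{good} if $\norm x>3R$, or if all its coordinates that were hidden before the call are smaller than $\tau/2$ in absolute value. We claim that at a good point the truncated answer equals the true one.

Let $f$ and $\tilde f$ be the queried function, or batch average, and its truncation. Let $y=\prox_{\alpha\tilde f}(x)$. It suffices to show that $f_i=\tilde f_i$ near $x$ and near $y$ for each queried $i$. Indeed, then $y+\alpha\nabla f(y)=x$, and this characterizes $\prox_{\alpha f}(x)$ because $\alpha<1/100$.

If $\norm x>3R$, then $\norm y\ge\norm x-9L\alpha>2R$, so $\chi$ vanishes near both points. Otherwise, \eqref{eq:grad} gives
\begin{equation}\label{eq:proxeq}
(1+\alpha\kappa)\,U^\top y=U^\top x-\alpha\chi(y)\nabla\tilde\varphi(U^\top y)
\end{equation}
for some $\kappa\ge0$, where $\tilde\varphi$ is the corresponding average of the $\tilde\varphi_i$. Since $\tilde\varphi$ does not depend on hidden coordinates, those of $y$ are also smaller than $\tau/2\le1/4$ in absolute value. Near $x$ and near $y$, the deleted summands of $\psi$ therefore vanish. Likewise, an edge between two coordinates that are this small has its value in $\left]-\tau,\tau\right[$ and contributes nothing. For a single index, every deleted edge of $\pi_i$ joins two hidden nodes, so the claim holds.

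For a batch call, a chain involved in the batch may have one more deleted edge, between its last revealed node $t$ and node $t+1$. This edge joins $a_{t+1}$ to the hidden coordinate $b_{t+1}$. Nodes $t-1$ and $t$ were hidden before the call, so $a_t(x)$, $b_t(x)$ and $a_{t+1}(x)$ are smaller than $\tau/2$ in absolute value. It remains to bound $a_{t+1}(y)$. By \eqref{eq:proxeq},
\[
(1+\alpha\kappa)\,a_t(y)=a_t(x)+\alpha\chi(y)(A_t+Z),\qquad(1+\alpha\kappa)\,b_t(y)=b_t(x)+\alpha\chi(y)(B_t-Z),
\]
where the contribution $Z$ of edge $t$ satisfies $Z\ge0$ if $b_t(y)\ge a_t(y)$, and $Z\le0$ otherwise. In the first case, the second equation and \eqref{eq:signs} give $b_t(y)<1$. In the second case, the first equation gives $b_t(y)<a_t(y)<1$. So $\theta(b_t(y))=0$, and \eqref{eq:proxeq} yields
\[
(1+\alpha\kappa)\,a_{t+1}(y)=a_{t+1}(x)+\alpha\chi(y)\,\theta(-a_{t+1}(y)).
\]
This forces $a_{t+1}(y)>-1$, so the last term vanishes and $|a_{t+1}(y)|<\tau/2$. The claim is proved.

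\medskip\noindent\emph{Step 5: property \ref{h3}.}
Let $N=JKT/4$ and $d=M+\lceil144(N+1)MR^2/\tau^2\rceil$. Draw $U$ uniformly, independently of the seed. Run the algorithm against the truncated oracle, and regard its output as one more query point, which reveals nothing.

Each query, and the choice of the nodes that it reveals, is a function of the seed and of the columns revealed earlier. By induction and rotation invariance, given this information each hidden column $u$ is uniform on the unit sphere of the orthogonal complement of the revealed columns. If $\norm x\le3R$, the conditional mean of $\ip{u,x}^2$ is thus at most $9R^2/(d-M)$. By Chebyshev's inequality and a union bound, the probability that some query point is not good is at most
\[
(N+1)M\,\frac{36R^2}{\tau^2(d-M)}\le\frac14 .
\]
So we can fix $U$ such that, with probability at least $3/4$ over the seed, all query points are good. On this event, Step~4 shows that the run coincides with the run against the true oracle.

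The calls reveal at most $2N=JKT/2$ nodes, so $b_T$ stays hidden in at least $J/2$ chains. Suppose that, on the same event, the output $x$ satisfies $\norm{\nabla\hF(x)}\le\eps_0$. By \eqref{eq:moreau}, $\norm{\nabla F(\hat x)}\le\eps_0$ and $\norm{x-\hat x}\le\eps_0/200$. By \eqref{eq:stat}, $\norm x\le3R$, and there are at least $J/4$ chains in which $|b_T(x)|<\tau/2$ while $b_T(\hat x)\ge2$. This gives $\norm{x-\hat x}\ge\sqrt J/2$, a contradiction.\hfill\qed

\subsection{Proofs of Section 4}\label{app:4}

\noindent\textbf{Proof of Lemma~\ref{lem:tree}.}
Condition on everything up to the computation of $v^s$. Write $u=\tx^s$, $\xi=\xi^s$, $\delta=\norm{u-\hat u}$ and $t_k=\norm{x^k-u}$. The inner step is $x^{k+1}=\prox_{\alpha q_k}(x^k)$, for the convex function $q_k=f_{i_k}^u-\ip{f_{i_k}'(u)-v^s,\cdot}$. A subgradient of $q_k$ at $x^k$ is
\[
w^k=\big[f_{i_k}'(x^k)-f_{i_k}'(u)\big]+\big[\nabla F(u)-\nabla F(\hat u)\big]+\nabla F(\hat u)+\xi+\rho(x^k-u).
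\]
We compare the implicit step with the explicit one, as in \cite[Proposition~3.1]{TASV}. The subgradient inequality and the strong convexity of the proximal objective give
\[
q_k(x^k)-\frac\alpha2\norm{w^k}^2\le q_k(x^{k+1})+\frac{\norm{x^{k+1}-x^k}^2}{2\alpha}\le q_k(\hat u)+\frac{\norm{x^k-\hat u}^2-\norm{x^{k+1}-\hat u}^2}{2\alpha}.
\]
The mean of $q_k$ over $i_k$ is $F+\frac\rho2\norm{\cdot-u}^2+\ip{\xi,\cdot}$. For all $t\ge0$ we have $H^2t^{2\nu}\le A^2(\eps^2+\rho^2t^2)$, and $\norm{\nabla F(\hat u)}=2\rho\delta$ by \eqref{eq:moreau}. So \ref{b2} gives
\[
\frac\alpha2\EE_k\norm{w^k}^2\le5\alpha(A^2+2)\big(\eps^2+\rho^2t_k^2+\rho^2\delta^2+\norm\xi^2\big),
\]
and $5\alpha(A^2+2)\le\eta/\rho$. Furthermore, $|\ip{\xi,x^k-\hat u}|\le\frac\rho{16}(t_k^2+\delta^2)+8\norm\xi^2/\rho$. We average over $k$, and use $1/(2\alpha m)=\rho/8$ and $\eta\le1/16$, to get
\[
\EE F(\tx^{s+1})+\frac{3\rho}8\EE u_s^2\le F(\hat u)+\frac{3\rho}4\delta^2+\frac{9\norm\xi^2+\eta\eps^2}\rho .
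\]
Since $\hF\le F$ and $F(\hat u)=\hF(u)-\rho\delta^2$, this proves \eqref{eq:descent}.

For \eqref{eq:variance}, let $\zeta^s$ be the sampling error of the batch drawn for $v^s$. Then $\xi^0=\zeta^0$ and $\EE\norm{\zeta^0}^2\le\eta\eps^2$. If $s$ has level $j$, then $\xi^s=\xi^{s-2^j}+\zeta^s$. By \ref{b1} and \ref{b2},
\[
\EE\norm{f_i'(x)-f_i'(y)}^2\le\omega_j^2\Big(1+\frac{\rho^2\norm{x-y}^2}{4^j\eps^2}\Big).
\]
The weights $\lambda_j=2^{-j/2}\omega_j/\Gamma$ sum to one, and $\omega_j^2/n_j\le\eta\lambda_j\eps^2$. By Cauchy--Schwarz, for $s$ of level $j$,
\begin{equation}\label{eq:zeta}
\EE\norm{\zeta^s}^2\le\eta\lambda_j\Big(\eps^2+2^{-j}\rho^2\sum_{t=s-2^j}^{s-1}\EE u_t^2\Big).
\end{equation}
Unrolling the recursion writes $\xi^s$ as $\zeta^0$ plus at most one error of each level. These errors are orthogonal in $L^2$, because each has mean zero given the past. Hence $\zeta^0$ and the terms $\eps^2$ in \eqref{eq:zeta} contribute at most $2\eta\eps^2$ to each $\EE\norm{\xi^s}^2$.

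An error $\zeta^{s'}$ of level $j$ occurs in $\xi^s$ only for $s'\le s<s'+2^j$. The summation ranges in \eqref{eq:zeta} are disjoint for distinct integers of the same level. So the remaining terms contribute at most $\eta\rho^2\sum_j\lambda_j\sum_{t<S}\EE u_t^2$ to the sum over $s<S$. This proves \eqref{eq:variance}.\hfill\qed

\begin{thebibliography}{99}\small

\bibitem{AFC} A.~Alacaoglu, O.~Fercoq, and V.~Cevher. On the convergence of stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.}, 32(2), 2022.

\bibitem{ACD} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.

\bibitem{Arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.

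\bibitem{AD} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 29(3), 2019.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{CERS} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 28(4), 2018.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.

\bibitem{Defazio} A.~Defazio. A simple practical accelerated method for finite sums. \emph{NeurIPS}, 2016.

\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178, 2019.

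\bibitem{DR} J.~C. Duchi and F.~Ruan. Stochastic methods for composite and weakly convex optimization problems. \emph{SIAM J. Optim.}, 28(4), 2018.

\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56(3), 2008.

\bibitem{tilted} Implicit variance reduction via algorithmic stability: minibatch-prox for nonconvex stochastic optimization. arXiv:2612.46078.

\bibitem{KJ} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257, 2022.

\bibitem{LP} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

\bibitem{LDS} Y.~Lu and C.~De~Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.

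\bibitem{MSU} A.~Milzarek, F.~Schaipp, and M.~Ulbrich. A semismooth Newton stochastic proximal point algorithm with variance reduction. arXiv:2204.00406, 2022.

\bibitem{Peng} Y.~Peng, Z.~Tang, and W.~Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

\bibitem{RSD} P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.

\bibitem{SWD} C.~Song, S.~J. Wright, and J.~Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. \emph{ICML}, 2021.

\bibitem{SH} H.~Sun and M.~Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 67(22), 2019.

\bibitem{TASV} C.~Traor\'e, V.~Apidopoulos, S.~Salzo, and S.~Villa. Variance reduction techniques for stochastic proximal point algorithms. arXiv:2308.09310, 2023.

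\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{Wu} W.~Wu, H.~Zhang, Q.~Chen, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991, 2026.

\bibitem{ZXG} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.

\end{thebibliography}
\end{document}
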